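# A Short Convergence Proof for Parallel Subspace Correction Methods for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A parallel subspace correction method [13, 14] improves an approximate solution by solving independent local problems on a family of subspaces and adding up the damped corrections. Block Jacobi and additive Schwarz methods have this form. Their analysis began with linear problems and was carried over to convex optimization in, among other works, [7, 10].

Park and Xu [8] obtained explicit convergence rates for differentiable, coercive, convex energies on reflexive Banach spaces. They assume that the step size satisfies a strengthened convexity condition and that the local problems are convex, consistent, stable, and weakly smooth of order $q>1$. For linear problems, their stability parameter covers the classical range $\omega\in(0,2)$. Their main theorems [8, Theorems 2 and 3] bound the energy error by $O(n^{-(q-1)})$ once it is below a threshold. If the energy is also sharp of order $p$, the rate is linear for $p=q$, and $O(n^{-p(q-1)/(p-q)})$ below a threshold for $p>q$. The proofs are outlined in [8], and detailed versions for related settings appear in [3, 5]. They use a local sufficient decrease lemma, a generalized additive Schwarz lemma, a constrained scalar minimization, and a lemma on nonlinear recurrences.

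This paper proves both theorems, with the same hypotheses and constants, without these four auxiliary results. First, a convex combination of two optimality inequalities handles the whole range of $\omega$ at once. Second, instead of deriving and solving a nonlinear recurrence, we let the bound to be proved determine a test vector. A single induction then gives every rate, and the only fact needed to close it is that a convex function lies above its tangent. Apart from elementary convexity and the open mapping theorem, the proof is self-contained.

Section 2 describes the method and proves a descent inequality. Section 3 completes the proof of the convergence theorems. Section 4 compares the argument with earlier ones and identifies the ideas borrowed from them. Section 5 applies the same induction to local problems solved only up to a tolerance, and Section 6 contains closing remarks.

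## 2 Parallel subspace correction methods

We work in the setting of [8]. Let $V\neq\{0\}$ be a reflexive Banach space with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $F\colon V\to\mathbb R$ be convex, coercive, and Gâteaux differentiable, and fix a solution $u^*$ of

$$
\min_{u\in V}F(u). \tag{1}
$$

Suppose that $V=\sum_{j=1}^N V_j$ with closed subspaces $V_j$, and write $[N]=\{1,\dots,N\}$. Let $\tau_0$ be the largest $\tau>0$ satisfying the strengthened convexity condition

$$
F\Big(v+\tau\sum_{j=1}^N w_j\Big)-F(v)\le\tau\sum_{j=1}^N\big(F(v+w_j)-F(v)\big),\quad v\in V,\ w_j\in V_j. \tag{2}
$$

By convexity, $\tau_0\ge1/N$, and the left-hand side divided by $\tau$ is nondecreasing in $\tau$. Hence (2) holds for all $\tau\in(0,\tau_0]$. We also have $\tau_0\le1$. Indeed, coercivity provides $w$ in some $V_j$ such that $v=u^*-w$ satisfies $F(v)>F(u^*)$. With $w$ as the only nonzero correction, (2) gives $F(u^*)-F(v)\le\tau(F(u^*)-F(v))$, so $\tau\le1$.

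The local problems are specified by functionals $F_j(\cdot\,;v)\colon V_j\to\mathbb R$, which serve as models of $F(v+\cdot)$.

**Algorithm 1** (Parallel subspace correction method). Fix $\tau\in(0,\tau_0]$ and $u^{(0)}\in V$. For $n=0,1,2,\dots$, compute

$$
w_j^{(n+1)}\in\operatorname*{arg\,min}_{w_j\in V_j}F_j(w_j;u^{(n)}),\quad j\in[N],\qquad
u^{(n+1)}=u^{(n)}+\tau\sum_{j=1}^N w_j^{(n+1)}.
$$

The hypotheses, taken from [8, Assumption 1], involve the remainders

$$
\begin{aligned}
d_F(w;v)&=F(v+w)-F(v)-\langle F'(v),w\rangle,\\
d_j(w_j;v)&=F_j(w_j;v)-F_j(0;v)-\langle F_j'(0;v),w_j\rangle.
\end{aligned}
$$

Derivatives of $F_j$ and $d_j$ refer to the first argument.

**Assumption 1** (Local problems). The following conditions hold for all $j\in[N]$ and $v\in V$.

(a) (Convexity) $F_j(\cdot\,;v)$ is convex, coercive, and Gâteaux differentiable.

(b) (Consistency) $F_j(0;v)=F(v)$, and $F_j'(0;v)$ is the restriction of $F'(v)$ to $V_j$.

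(c) (Stability) $d_F(w_j;v)\le\omega\,d_j(w_j;v)$ for all $w_j\in V_j$, with a constant $\omega\in(0,1]\cup(1,\rho)$, where

$$
\rho=\min_{j\in[N]}\ \inf_{\substack{v\in V,\ w_j\in V_j\\ d_j(w_j;v)\ne0}}\frac{\langle d_j'(w_j;v),w_j\rangle}{d_j(w_j;v)}. \tag{3}
$$

(d) (Smoothness) For a fixed $q>1$, the quotient $d_j(w_j;v)/\|w_j\|^q$ is bounded over $v\in K$ and $w_j\in K_j\setminus\{0\}$ whenever $K\subset V$ and $K_j\subset V_j$ are bounded and convex, with $0\in K_j$.

Convexity gives $d_j\ge0$ and $\rho\ge1$. Also, $\rho<\infty$, since a coercive functional on a nonzero space is not affine. As in [8], put

$$
\theta=\begin{cases}1,&\omega\in(0,1],\\[2pt] \dfrac{\rho-\omega}{\rho-1},&\omega\in(1,\rho).\end{cases}
$$

We use this constant only through the relations

$$
0<\theta\le1,\qquad \theta+(1-\theta)\rho=\max\{1,\omega\}. \tag{4}
$$

**Lemma 1** (Descent). *Under Assumption 1(a–c), the iterates of Algorithm 1 satisfy*

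$$
F(u^{(n+1)})\le F(u^{(n)})+\tau\theta\sum_{j=1}^N\Big(\langle F'(u^{(n)}),w_j\rangle+d_j(w_j;u^{(n)})\Big) \tag{5}
$$

*for every $n\ge0$ and every choice of $w_j\in V_j$, $j\in[N]$.*

*Proof.* Write $v=u^{(n)}$, $g=F'(v)$, $\hat w_j=w_j^{(n+1)}$, and $d_j=d_j(\cdot\,;v)$. By consistency, $\hat w_j$ minimizes $\langle g,\cdot\rangle+d_j$ on $V_j$. Therefore

$$
\langle g,\hat w_j\rangle+d_j(\hat w_j)\le\langle g,w_j\rangle+d_j(w_j),\qquad
\langle g,\hat w_j\rangle+\rho\,d_j(\hat w_j)\le0. \tag{6}
$$

The second inequality follows from (3) and the stationarity relation $\langle g,\hat w_j\rangle=-\langle d_j'(\hat w_j),\hat w_j\rangle$. If $d_j(\hat w_j)=0$, it is just the first inequality with $w_j=0$.

Add the inequalities (6) with weights $\theta$ and $1-\theta$. By stability and (4),

$$
F(v+\hat w_j)-F(v)\le\langle g,\hat w_j\rangle+\omega\,d_j(\hat w_j)\le\theta\big(\langle g,w_j\rangle+d_j(w_j)\big).
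$$

Summing over $j$ and applying (2) proves (5). □

The right-hand side of (5) is smallest at $w_j=\hat w_j$, and minimizing it gives [8, Theorem 1]. The choice $w_j=0$ shows that the energy never increases.

## 3 Convergence theorems

Set

$$
\zeta_n=F(u^{(n)})-F(u^*),\qquad K_0=\{v\in V:F(v)\le F(u^{(0)})\},\qquad R_0=\sup_{v\in K_0}\|v-u^*\|.
$$

The set $K_0$ is bounded and convex, and it contains $u^*$ and all the iterates. If $\zeta_0=0$, then every $\zeta_n$ vanishes, so **we assume $\zeta_0>0$ from now on**. We use the conventions $0^0=1$ and $a/0=\infty$ for $a>0$.

The rates depend on the stable decomposition constant

$$
C_{K_0}=q\sup_{\substack{v,\,v+w\in K_0\\ w\ne0}}\ \inf_{\substack{w_j\in V_j\\ \sum_j w_j=w}}\frac{\sum_{j=1}^N d_j(w_j;v)}{\|w\|^q}. \tag{7}
$$

For completeness, we include the standard proof that it is finite (cf. [8, Lemma 3] and [5, Lemma 4.10]).

**Lemma 2** (Stable decomposition). *Under Assumption 1, we have $C_{K_0}<\infty$.*

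*Proof.* The summation map $\prod_jV_j\to V$ is bounded and onto. By the open mapping theorem, there is $A>0$ such that each $w\in V$ has a decomposition with $\|w_j\|\le A\|w\|$ for all $j$. If $v,v+w\in K_0$, then $\|w_j\|\le2AR_0$. Assumption 1(d) thus gives $d_j(w_j;v)\le D\|w_j\|^q$ with $D$ independent of $j$, $v$, and $w$. Hence $C_{K_0}\le qNDA^q$. □

The next theorem contains all the rates. Its hypothesis (8) always holds with $r=0$, and sharpness will allow a larger $r$.

**Theorem 1.** *Let Assumption 1 hold, and let $L\ge0$ and $r\in[0,1]$ satisfy*

$$
C_{K_0}\|v-u^*\|^q\le L\big(F(v)-F(u^*)\big)^r,\quad v\in K_0. \tag{8}
$$

*Define*

$$
\kappa=\tau\theta\Big(1-\frac1q\Big),\qquad
\sigma=\min\Big\{1,\frac{\zeta_0^{1-r}}{L}\Big\}^{\frac1{q-1}},\qquad
\beta=\frac{q-1}{1-r}\quad(\text{if } r<1).
$$

*Then Algorithm 1 satisfies $\zeta_1\le(1-\kappa\sigma)\zeta_0$ and, for all $n\ge0$,*

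$$
\zeta_n\le b_n:=\begin{cases}(1-\kappa\sigma)^n\,\zeta_0,& r=1,\\[2pt] (1+\kappa\sigma n/\beta)^{-\beta}\,\zeta_0,& r<1.\end{cases} \tag{9}
$$

*Proof.* Let $t_n=\sigma\,(b_n/\zeta_0)^{\frac{1-r}{q-1}}$. Since $0<b_n\le\zeta_0$, the definition of $\sigma$ gives

$$
0<t_n\le1,\qquad L\,t_n^{q-1}\le b_n^{1-r}. \tag{10}
$$

We have $\zeta_0=b_0$. Assume that $\zeta_n\le b_n$, and put $w=t_n(u^*-u^{(n)})$. By convexity, $u^{(n)}+w\in K_0$ and $\langle F'(u^{(n)}),w\rangle\le-t_n\zeta_n$. Take the infimum in (5) over all decompositions of $w$. Using (7), then (8), and then (10) together with $\zeta_n\le b_n$ and $\tau\theta t_n\le1$, we find

$$
\begin{aligned}
\zeta_{n+1}&\le(1-\tau\theta t_n)\,\zeta_n+\frac{\tau\theta}{q}\,t_n^q\,C_{K_0}\|u^{(n)}-u^*\|^q\\
&\le(1-\tau\theta t_n)\,\zeta_n+\frac{\tau\theta}{q}\,t_n^q\,L\,\zeta_n^r\\
&\le(1-\tau\theta t_n)\,b_n+\frac{\tau\theta}{q}\,t_n b_n=(1-\kappa t_n)\,b_n.
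\end{aligned} \tag{11}
$$

For $n=0$, this is the asserted bound on $\zeta_1$.

If $r=1$, then $t_n=\sigma$ and the last expression equals $b_{n+1}$. If $r<1$, then $t_n=\sigma/(1+\kappa\sigma n/\beta)$, so the convex function $b(x)=(1+\kappa\sigma x/\beta)^{-\beta}\zeta_0$, $x\ge0$, satisfies

$$
(1-\kappa t_n)\,b_n=b(n)+b'(n)\le b(n+1)=b_{n+1}. \tag{12}
$$

This closes the induction. □

It remains to express the result in the notation of [8]. For $r<1$, put $M=L^{1/(1-r)}$. If $\zeta_0>M$, then $\sigma=1$, and the bound on $\zeta_1$ reads

$$
\zeta_1\le\Big(1-\tau\theta\Big(1-\frac1q\Big)\Big)\zeta_0. \tag{13}
$$

If $\zeta_0\le M$, then $\sigma=(\zeta_0/M)^{1/\beta}$. With $C=(\beta/\kappa)^\beta M$, we have $\kappa\sigma/\beta=(\zeta_0/C)^{1/\beta}$, and (9) reads

$$
\zeta_n\le\frac{C}{\big(n+(C/\zeta_0)^{1/\beta}\big)^\beta},\quad n\ge0. \tag{14}
$$

The two theorems of Park and Xu now correspond to two choices of $(r,L)$.

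**Theorem 2** ([8, Theorem 2]). *Let Assumption 1 hold. If $\zeta_0>C_{K_0}R_0^q$, then Algorithm 1 satisfies (13). Otherwise, it satisfies (14) with*

$$
\beta=q-1,\qquad C=\Big(\frac{q}{\tau\theta}\Big)^{q-1}C_{K_0}R_0^q.
$$

*Proof.* Condition (8) holds with $r=0$ and $L=C_{K_0}R_0^q$. Then $M=L$, $\beta=q-1$, and $\beta/\kappa=q/(\tau\theta)$. □

The second theorem needs a lower bound on the growth of $F$ away from $u^*$.

**Assumption 2** (Sharpness). There is $p>1$ such that every bounded convex set $K\subset V$ containing $u^*$ satisfies

$$
\mu_K:=p\inf_{v\in K\setminus\{u^*\}}\frac{F(v)-F(u^*)}{\|v-u^*\|^p}>0.
$$

**Theorem 3** ([8, Theorem 3]). *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) If $p=q$, then*

$$
\zeta_n\le\left(1-\tau\theta\Big(1-\frac1q\Big)\min\Big\{1,\frac{\mu_{K_0}}{qC_{K_0}}\Big\}^{\frac1{q-1}}\right)^n\zeta_0,\quad n\ge0.
$$

*(b) If $p>q$, let $M=(p/\mu_{K_0})^{\frac q{p-q}}\,C_{K_0}^{\frac p{p-q}}$. For $\zeta_0>M$, the estimate (13) holds. For $\zeta_0\le M$, the estimate (14) holds with*

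$$
\beta=\frac{p(q-1)}{p-q},\qquad
C=\Big(\frac{pq}{(p-q)\tau\theta}\Big)^{\frac{p(q-1)}{p-q}}\Big(\frac{p}{\mu_{K_0}}\Big)^{\frac q{p-q}}C_{K_0}^{\frac p{p-q}}.
$$

*Proof.* By Assumption 2, condition (8) holds with $r=q/p$ and $L=C_{K_0}(p/\mu_{K_0})^{q/p}$. If $p=q$, then $r=1$ and $L=qC_{K_0}/\mu_{K_0}$, so (9) is the claim. If $p>q$, then $1/(1-r)=p/(p-q)$. This gives the stated $M$ and $\beta$, and $\beta/\kappa=pq/((p-q)\tau\theta)$. □

In [8, Theorem 3(b)], the formula for $C$ carries the subscript $K$. We read it as $K_0$, in agreement with the rest of that theorem and with [3, 5].

## 4 Comparison to existing works

The closest complete arguments known to us are those of Lee and Park [5], for semicoercive problems, and of Jiang, Park, and Xu [3], for randomized methods and composite energies. Specialized to (1), both follow the route that was opened in [7] and outlined in [8]. The table lists the steps of that route which the present proof removes.

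| Step in the existing proofs | Location | In this paper |
|---|---|---|
| Local sufficient decrease, then a separate absorption argument for $\omega>1$ | [8, Lemma 1, Theorem 1]; [3, Lemma 2.3, Theorem 2.6] | One weighted sum of (6), for all $\omega$ |
| Generalized additive Schwarz lemma | [8, Lemma 2]; [5, Lemma 4.2]; [3, Lemma 2.5] | Only the minimality of each $\hat w_j$ is used |
| Minimization over $t\in[0,1]$, with two regimes in each of three settings | [5, Lemma B.1]; [3, (3.9), (3.13), (3.14)] | Absent, since $t_n$ is prescribed |
| Lemma on recurrences $a_n-a_{n+1}\ge c\,a_n^\gamma$ | [5, Lemma B.2]; cf. [7, Lemma A.1] | The tangent inequality (12) |

The main difference lies in the choice of $t$. The earlier proofs optimize it for the unknown error $\zeta_n$, which produces the two regimes and the nonlinear recurrence. Here $t_n$ is determined by the known number $b_n$. For fixed $t_n$, the second line of (11) is nondecreasing in $\zeta_n$, so the induction hypothesis can be inserted directly. The induction never distinguishes between large and small initial errors, and (9) accordingly holds on both sides of the threshold.

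Several ingredients are borrowed. Testing along the segment from $u^{(n)}$ to $u^*$ is Nesterov's technique [6, Theorem 4], brought to Schwarz methods in [7]. The first line of (11) is essentially the inequality that is minimized in [3, 5]. The use of stationarity together with (3) comes from [8, Lemma 1]. Prescribing weights of order $1/n$ and arguing by induction is familiar from the Frank–Wolfe method [2], including its versions under Hölder smoothness [12] and error bounds [11]. Prescribed weights also serve as an analytical device in [1].

What this paper adds is the reading of $\theta$ as the convex weight in (4), and the coupling (10) of the test vector to the desired bound. Together they give all the estimates of [8, Theorems 2 and 3] in one induction, with no loss in the constants.

## 5 An application

Nonlinear local problems are usually solved by an inner iteration that stops at a tolerance. The induction above absorbs the resulting errors if they decay fast enough. Tolerances of this kind are known for proximal gradient and tensor methods [1, 9]. This section is not needed for Theorems 1–3.

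Take $F_j(w_j;v)=F(v+w_j)$, so that Assumption 1(a–c) holds with $\omega=\theta=1$.

**Proposition 1.** *For this choice of $F_j$, suppose that Assumption 1(d) holds and that (8) holds with $r<1$. Let $\kappa$ and $\beta$ be as in Theorem 1, and let $\varepsilon\ge0$. In Algorithm 1, replace the local minimizers by any $w_j^{(n+1)}\in V_j$ such that $F(u^{(n)}+w_j^{(n+1)})\le F(u^{(n)})$ and*

$$
\sum_{j=1}^N\Big(F(u^{(n)}+w_j^{(n+1)})-\min_{w_j\in V_j}F(u^{(n)}+w_j)\Big)\le\frac{\varepsilon}{(n+1)^{\beta+1}}. \tag{15}
$$

*Then, for all $n\ge0$,*

$$
\zeta_n\le B\Big(1+\frac{\kappa n}{2\beta}\Big)^{-\beta},\qquad B=\max\Big\{\zeta_0,\ L^{\frac1{1-r}},\ \frac{2q\varepsilon}{q-1}\Big\}.
$$

*Proof.* By (2), the iterates remain in $K_0$, and (5) holds with the additional term $\tau\varepsilon(n+1)^{-\beta-1}$ on its right-hand side. Put $t_n=(1+\kappa n/(2\beta))^{-1}$ and $b_n=Bt_n^\beta$. Then $\zeta_0\le b_0$, and (10) holds because $L\le B^{1-r}$.

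Since $\kappa\le q-1\le\beta$, we have $t_n\ge1/(n+1)$. The additional term is therefore at most $\tau\varepsilon t_n^{\beta+1}\le\kappa t_nb_n/2$. If $\zeta_n\le b_n$, the computation (11) gives

$$
\zeta_{n+1}\le(1-\kappa t_n/2)\,b_n\le b_{n+1},
$$

where the last step is the tangent inequality for $x\mapsto B(1+\kappa x/(2\beta))^{-\beta}$. □

As an example, consider the $s$-Laplacian problem of [8, Section 5] with $s>1$ and $s\ne2$. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, let $V\subset W_0^{1,s}(\Omega)$ be a finite element space with norm $\|\nabla v\|_{L^s(\Omega)}$, and let

$$
F(v)=\frac1s\int_\Omega|\nabla v|^s\,dx-\langle f,v\rangle,\qquad f\in V^*.
$$

Put $p=\max\{s,2\}$ and $q=\min\{s,2\}$. For every bounded $K\subset V$, there are $c_1,c_2>0$ such that

$$
c_1\|w\|^p\le d_F(w;v)\le c_2\|w\|^q,\quad v,\,v+w\in K;
$$

see [7, Equations (6.6) and (6.7)]. The upper bound gives Assumption 1(d), and the lower bound at $v=u^*$ gives Assumption 2. Proposition 1 thus applies with $r=q/p$ to any space decomposition, including the two-level overlapping one. If $\tau\in(0,\tau_0]$ and the inner iterations satisfy (15) without increasing the energy, then

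$$
\zeta_n=O(n^{-\beta}),\qquad
\beta=\begin{cases}\dfrac{2(s-1)}{2-s},&1<s<2,\\[8pt] \dfrac{s}{s-2},&s>2.\end{cases}
$$

This is the exponent obtained in [8] for exact local solutions. We do not claim that it is optimal for this example. For exact local solutions, asymptotically linear convergence is established in [4] by means of quasi-norms.

## 6 Conclusion

The convergence theorems of Park and Xu [8] follow, under their hypotheses and with their constants, from one descent inequality and one induction. For exact local functionals, the same induction preserves the sublinear exponents when the local problems are solved monotonically to the tolerance (15).

The proof relies on all local problems being posed at the same iterate. It therefore does not cover successive subspace correction methods, for which a counterpart of Lemma 1 would be needed.
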